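# Gibbs-type priors on a finite simplex and the range of the Pitman–Yor multinomial process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tractable priors on a finite simplex are usually obtained by giving a nonparametric prior a baseline measure with $H$ atoms. The resulting sampling formulae also make sense at parameter values for which no nonparametric prior exists, and we ask when they still define a prior. For a discount $-1\le\sigma<0$, the Pitman–Yor multinomial process exists exactly when $\alpha/|\sigma|$ lies in the Gindikin set $\{1,\dots,H-2\}\cup[H-1,\infty)$. For $\sigma<-1$ only integers are allowed. Behind this lies a finite-dimensional version of the Gnedin–Pitman theorem: for $-1\le\sigma\le1/2$, a Gibbs-type prior exists on $H$ categories if and only if its first $H-1$ stick-breaking weights exist. This range of $\sigma$ is sharp. We find all the extreme priors and deduce a concentration inequality in Rényi divergence. The proofs rest on a complete monotonicity property of power means.

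## 1 Introduction

Few priors on a finite simplex have explicit marginal likelihoods and predictive distributions. A productive way to build them is to equip a nonparametric prior with a finitely supported baseline measure. Starting from the process of Pitman and Yor (1997), this gives the ratio-stable laws of Carlton (2002) and the Pitman–Yor multinomial process of Lijoi, Prünster and Rigon (2019). Other parents are used by Bassetti et al. (2020) and Lijoi et al. (2024).

Such a prior inherits the parameter space of its parent. The Pitman–Yor process breaks a stick in independent proportions
$$\nu_j\sim\mathrm{Beta}(1-\sigma,\alpha+j\sigma),\qquad j\ge1, \tag{1}$$
so a negative discount $\sigma$ requires $\alpha/|\sigma|$ to be an integer. More generally, Gnedin and Pitman (2005) classified all Gibbs-type priors. They are mixtures of finite symmetric Dirichlet priors if $\sigma<0$, of Dirichlet processes if $\sigma=0$, and of conditioned stable processes if $0<\sigma<1$. These restrictions express the positivity of the law of a random partition. With $H$ categories that partition is latent, and the model only requires the observable counts to have nonnegative probabilities. There may therefore be priors with the same closed-form expressions and no nonparametric parent.

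We show that there are, and we classify them for $-1\le\sigma\le1/2$. A prior on $H$ categories needs exactly $H-1$ sticks, and the mass left after these sticks may have any distribution. The result relates to that of Gnedin and Pitman as the description of spherical distributions in $\mathbb R^H$ relates to Gaussian scale mixtures (Schoenberg, 1938). For every other $\sigma<1$ we prove that this criterion fails, and we leave the general classification open there.

For the Pitman–Yor family we settle every $\sigma<1$. When $-1\le\sigma<0$, the number $\alpha/|\sigma|$ of latent components may be any real number above $H-1$. Its admissible values are the positive degrees of freedom allowed for an $H\times H$ Wishart matrix (Gindikin, 1975). The closest analytic results we know are those of Scott and Sokal (2014), who obtain sets of this kind for negative powers of polynomials.

## 2 Gibbs-type priors on a finite simplex

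Throughout, $\sigma<1$, $H\ge2$, and $(a)_n$ is the ascending factorial. A *Gibbs array* is a collection of real numbers $V_{n,k}$, $1\le k\le n$, such that
$$V_{1,1}=1,\qquad V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1}. \tag{2}$$
No sign condition is imposed. Any first column with $V_{1,1}=1$ extends uniquely to such an array. The *Pitman–Yor array* is
$$V_{n,k}=\frac{\prod_{i=1}^{k-1}(\alpha+i\sigma)}{(\alpha+1)_{n-1}},\qquad \alpha\ne-1,-2,\dots \tag{3}$$

Let $S_\sigma(n,\ell)$ be the sum of $\prod_{i}(1-\sigma)_{|C_i|-1}$ over the partitions $\{C_1,\dots,C_\ell\}$ of $n$ items, with $S_\sigma(0,0)=1$. For a probability vector $p=(p_1,\dots,p_H)$ and counts $n=(n_1,\dots,n_H)$ with total $|n|$, set $m_p(0)=1$ and
$$m_p(n)=\sum_{\ell_1,\dots,\ell_H}V_{|n|,|\ell|}\prod_{h=1}^Hp_h^{\ell_h}S_\sigma(n_h,\ell_h). \tag{4}$$
If $V\ge0$, this is the probability of a sequence with counts $n$ under the Gibbs-type prior with baseline $p$.

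For any Gibbs array, $m_p(n)=\sum_hm_p(n+e_h)$, where $e_h$ is the $h$th unit vector. By de Finetti's theorem, $m_p\ge0$ if and only if $m_p(n)=E(\prod_h\pi_h^{n_h})$ for a random probability vector $\pi$, whose law is then unique.

**Definition 1.** A Gibbs array is *$H$-admissible* if $m_p\ge0$ for every probability vector $p$ of length $H$.

An admissible array has marginal likelihood (4) and predictive probabilities $m_p(n+e_h)/m_p(n)$, whatever the signs of its entries. For the array (3) and $p_h=1/H$, multiplying $m_p(n_1,\dots,n_k,0,\dots,0)$ by $H!/(H-k)!$ gives the partition probability function in Theorem 1 of Lijoi et al. (2019).

To describe sticks without assuming that they exist, put $\gamma_j=j(1-\sigma)$ and define linear functionals $\rho_j$ on polynomials by
$$\rho_j\{(1-x)^i\}=(\gamma_j)_i\,V_{j+i,j},\qquad i\ge0,\ j\ge1. \tag{5}$$
For a nonnegative array, $\rho_j(f)=E\{R_1\cdots R_{j-1}f(R_j)\}$, where $R_j$ is the mass left after $j$ size-biased sticks. For the array (3) with $\alpha+j\sigma>0$, comparison of moments gives
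$$\rho_j=V_{j,j}\times\mathrm{Beta}(\alpha+j\sigma,\gamma_j). \tag{6}$$

**Definition 2.** A Gibbs array *has $j$ sticks* if $\rho_1,\dots,\rho_j$ are given by finite nonnegative measures on $[0,1]$.

**Proposition 1.** *An $H$-admissible array has $H-1$ sticks. Consequently, an array is $H$-admissible for all $H$ if and only if it is nonnegative.*

The proof uses only baselines that approach a vertex of the simplex. The converse must recover positivity for every baseline from this limiting information.

## 3 Complete monotonicity and power means

A smooth function $F$ on an open positive orthant is *completely monotone* if $(-\partial)^sF\ge0$ for every multi-index $s$. For a probability vector $p$ with positive entries, let
$$\Lambda_p(\lambda)=\Big(\sum_hp_h\lambda_h^\sigma\Big)^{1/\sigma},$$
which is read as $\prod_h\lambda_h^{p_h}$ when $\sigma=0$. Power means enter through the generalized Stieltjes transform of the Pitman–Yor process (Tsilevich, 1997). See Pitman (2018) and Dolera and Favaro (2026) for its theory in the classical parameter range.

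**Theorem 1.** *Let $j\ge1$ and let $p=(p_0,\dots,p_j)$ have positive entries. The function*
$$G(\lambda_0,\dots,\lambda_j)=(\lambda_1\cdots\lambda_j)^{\sigma-1}\exp\{-\Lambda_p(\lambda_0,\dots,\lambda_j)\} \tag{7}$$
*is completely monotone if and only if $-1\le\sigma\le1/2$.*

Some special values reduce to known formulae. The case $\sigma=1/2$ is an inverse Gaussian integral, and $\sigma=0$ follows from the representation of stable laws in Kanter (1975). The case $\sigma=-1$ follows from the Bessel product formula used by Kingman (1963) and Scott and Sokal (2014). For general $\sigma$ we use a steepest descent contour, as in the classical integral representation of stable densities, and estimate a phase along it.

**Corollary 1.** *Let $\sigma\in[-1,1/2]\setminus\{0\}$ and let $\Phi$ be smooth on $(0,\infty)$. Then $\Phi(\lambda_1^\sigma+\dots+\lambda_H^\sigma)$ is completely monotone if and only if $t\mapsto(-\sigma)^j\Phi^{(j)}(t^\sigma)$ is completely monotone for $j=0,\dots,H-1$.*

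This is a Laplace transform counterpart, for a continuum of exponents, of the results on characteristic functions of Schoenberg (1938) for exponent 2 and of Cambanis et al. (1983) for exponent 1.

## 4 Characterization and mixture representation

**Theorem 2.** *If $-1\le\sigma\le1/2$, a Gibbs array is $H$-admissible if and only if it has $H-1$ sticks. For every other $\sigma<1$ and every $H\ge2$, there is an array with $H-1$ sticks that is not $H$-admissible.*

The criterion leads to an explicit list. Take the variables (1) with $\alpha$ large, and set $R_j=\prod_{i\le j}(1-\nu_i)$. Given $R_{H-1}=x\in(0,1)$, the vector $(R_1,\dots,R_{H-2})$ has density proportional to
$$\prod_{j=1}^{H-1}(r_{j-1}-r_j)^{-\sigma}\prod_{j=1}^{H-2}r_j^{-1},\qquad 1=r_0>r_1>\dots>r_{H-1}=x, \tag{8}$$
which does not involve $\alpha$. Let $V^x$ be the Gibbs array with first column
$$V^x_{n,1}=\frac{E\{(1-R_1)^{n-1}\mid R_{H-1}=x\}}{(1-\sigma)_{n-1}}.$$
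For $x=1$ we take $R_1=1$, which gives $\pi=p$. Finally, let $V^{[k]}$ be the array (3) with $\alpha=-k\sigma$.

**Theorem 3.** *Let $-1\le\sigma\le1/2$. Put $k^*=H-1$ if $\sigma<0$ and $k^*=1$ otherwise. The $H$-admissible arrays are exactly the mixtures*
$$V=\sum_{k=1}^{k^*}c_kV^{[k]}+\int_{(0,1]}V^x\,\mu(\mathrm dx), \tag{9}$$
*where $c_k\ge0$, $\mu$ is a nonnegative measure, and $\sum_kc_k+\mu((0,1])=1$. The representation is unique. No $V^x$ with $0<x<1$ is $(H+1)$-admissible.*

Each dimension thus has its own continuum of extreme priors. For $\sigma<0$ this contrasts with the nonparametric case, where the extreme priors form a countable set.

## 5 The range of the Pitman–Yor multinomial process

For the Pitman–Yor array, existence does not depend on which positive baseline is used. The choice $p_h=1/H$ in the next theorem gives the multinomial process.

**Theorem 4.** *Fix a probability vector $p$ with $H$ positive entries. The array (3) satisfies $m_p\ge0$ if and only if one of the following holds:*

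1. *$0\le\sigma<1$ and $\alpha\ge-\sigma$;*
2. *$-1\le\sigma<0$ and $\alpha/|\sigma|\in\{1,\dots,H-2\}\cup[H-1,\infty)$;*
3. *$\sigma<-1$ and $\alpha/|\sigma|\in\{1,2,\dots\}$.*

For example, $(\sigma,\alpha)=(-1,3/2)$ defines a prior on two categories, although $V_{3,3}=-1/35$. For fixed $\alpha>0$, the discount can vary over the whole interval $[-\min\{1,\alpha/(H-1)\},1)$. The Dirichlet multinomial process is therefore an interior point of the family.

The new priors can be built from tempered stable variables, in analogy with Proposition 2 of Lijoi et al. (2019).

**Proposition 2.** *Let $-1\le\sigma<0$ and $\beta=\alpha/|\sigma|>H-1$. The vector $\pi$ of Theorem 4 can be generated as follows.*

1. *Draw $B\subseteq\{1,\dots,H\}$ with $\mathrm{pr}(B\subseteq A)=(\sum_{h\in A}p_h)^\beta$ for all $A$. Every nonempty set has positive probability.*
2. *Given $B$, draw vectors $X_h\in\mathbb R^4$, $h\in B$, with joint density proportional to*
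$$\Big\|\sum_{h\in B}p_h^{1/2}x_h\Big\|^{2(\beta-|B|)}\prod_{h\in B}\|x_h\|^{-2}\mathrm e^{-\|x_h\|^2}.$$
*Set $U_h=\|X_h\|^2$ for $h\in B$, and $U_h=0$ otherwise.*
3. *Given $U$, draw independent $J_h$ with Laplace transforms $\exp[-U_h\{(1+\lambda)^{|\sigma|}-1\}]$, and set $\pi_h=J_h/\sum_iJ_i$.*

The number of positive weights is random with support $\{1,\dots,H\}$. With an identifiable kernel, its posterior is consistent at prior-almost every mixture, by Doob's theorem (see Miller, 2023). This feature of the integer values of $\beta$ is thus available on an open set of parameters. For $\sigma\ge0$ and $\alpha>-\sigma$ all weights are positive, and Alamichel et al. (2024) prove inconsistency for the number of clusters.

One computational tool does not carry over. For noninteger $\beta$ some terms of (4) are negative, so the indices $\ell_h$ cannot serve as latent variables for posterior sampling.

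## 6 Concentration around the baseline

The index $x$ in (9) has a geometric meaning. Put $q=1/(1-\sigma)$ and let
$$D_q(p\,\|\,\pi)=\frac1{q-1}\log\sum_hp_h^q\pi_h^{1-q}$$
be the Rényi divergence, with the Kullback–Leibler divergence at $q=1$. The range $-1\le\sigma\le1/2$ corresponds to $1/2\le q\le2$.

**Theorem 5.** *Let $-1\le\sigma\le1/2$ and let $p$ have $H$ positive entries. Under $V^x$, one has $D_q(p\,\|\,\pi)\le-\log x$ almost surely. Under the Pitman–Yor array with $\alpha+j\sigma>0$ for $j=1,\dots,H-1$,*
$$\mathrm{pr}\{D_q(p\,\|\,\pi)>t\}\le\mathrm{pr}\Big\{-\sum_{j=1}^{H-1}\log(1-\nu_j)>t\Big\},\qquad t\ge0,$$
*where the $\nu_j$ are the independent variables (1).*

Hence one can confine a prior to a prescribed neighbourhood of the baseline and retain the marginal likelihood (4). At $\sigma=0$ the dominating law is $\mathrm{Ga}(H-1,\alpha)$. That case can also be deduced from the complete monotonicity of multinomial probabilities (Alzer, 2018; Ouimet, 2018).

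## A Supplementary material

### Background

By the multivariate Bernstein theorem, a function on the open orthant is completely monotone if and only if it is the Laplace transform of a nonnegative measure on the closed orthant; see Scott and Sokal (2014). Such a function extends holomorphically to the tube $\{\operatorname{Re}\lambda_h>0\text{ for all }h\}$. The class is closed under products and rescaling of the variables, and under mixtures and pointwise limits whenever these are finite.

Write $\mathbf 1=(1,\dots,1)$. For the array (3), Faà di Bruno's formula gives
$$(\alpha)_{|n|}\,m_p(n)=(-\partial)^n\Lambda_p^{-\alpha}(\mathbf 1). \tag{10}$$
Indeed, $\Lambda_p^{-\alpha}=\{1-\sigma\sum_hp_hf(\lambda_h)\}^{-\alpha/\sigma}$ with $f(\lambda)=(1-\lambda^\sigma)/\sigma$, and $(-\partial)^if(1)=(1-\sigma)_{i-1}$ for $i\ge1$. The case $\sigma=0$ follows by continuity. If $\alpha>0$ and $m_p\ge0$, Taylor expansion at $\mathbf 1$ and analytic continuation yield
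$$E\{(\lambda\cdot\pi)^{-\alpha}\}=\Lambda_p(\lambda)^{-\alpha}. \tag{11}$$
In that case $\Lambda_p^{-\alpha}$ is completely monotone.

**Lemma 1.** *Fix $\sigma$. A homogeneous linear relation among finitely many $V_{n,k}$ that holds for (3) for all large $\alpha$ holds for every Gibbs array.*

*Proof.* By (2), the relation can be written in terms of a single row. The numerators in (3) are polynomials in $\alpha$ of distinct degrees, so all coefficients of the rewritten relation vanish. ∎

In particular, Euler's identity for homogeneous functions, applied in (10), proves that $m_p(n)=\sum_hm_p(n+e_h)$.

Let $T_j$ be the Markov kernel on $[0,1]$ that sends $y$ to $1-(1-y)B_j$, where $B_j\sim\mathrm{Beta}(\gamma_j,1-\sigma)$. For a nonnegative measure $\rho$, let $\mathcal U_j\rho$ be the measure $x^{-1}(\rho T_j)(\mathrm dx)$ on $(0,1]$.

**Lemma 2.** *For every Gibbs array and every polynomial $f$,*
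$$\rho_j\{xf(x)\}=\rho_{j+1}(T_jf). \tag{12}$$
*For every $\sigma<1$ and $x\in(0,1]$, the array $V^x$ has $H-1$ sticks. Up to a common positive factor, they are $\rho_{H-1}=\delta_x$ and $\rho_j=\mathcal U_j\cdots\mathcal U_{H-2}\delta_x$, and they are carried by $[x,1]$.*

*Proof.* For $f(x)=(1-x)^i$ we have $T_jf=f\,(\gamma_j)_i/(\gamma_{j+1})_i$. By (2) and (5), both sides of (12) then equal $(\gamma_j)_iV_{j+i+1,j+1}$. This also shows that $T_j$ is a bijection on polynomials, so (12) determines $\rho_{j+1}$ from $\rho_j$.

The stated measures are finite, are carried by $[x,1]$ and satisfy (12). It remains to identify the first of them, which is immediate if $x=1$ or $H=2$. Otherwise, the density of $T_j(y,\cdot)$ at $r\in(y,1)$ is a constant times
$$(1-r)^{\gamma_j-1}(r-y)^{-\sigma}(1-y)^{1-\gamma_{j+1}}.$$
In the product of these densities and the factors $r_j^{-1}$, the powers of $1-r_j$ telescope and leave a multiple of (8). ∎

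The next obstruction is an instance of the half-plane argument of Scott and Sokal (2014).

**Lemma 3.** *Let $\sigma<-1$, let $\beta>0$ be a noninteger, and let $p$ have at least two entries, all positive. Then $(\sum_hp_h\lambda_h^\sigma)^\beta$ has no holomorphic extension to the tube.*

*Proof.* Choose $r>0$ with $p_1r^\sigma=1-p_1$. Put $\lambda_1=r\mathrm e^{\mathrm i\tau}$ and set the other coordinates equal to $\mathrm e^{-\mathrm i\tau}$. An extension would continue $(\cos\sigma\tau)^\beta$ holomorphically from a neighbourhood of $0$ to the strip $|\operatorname{Re}\tau|<\pi/2$. It would vanish to the noninteger order $\beta$ at the interior point $\pi/(2|\sigma|)$, which is impossible. ∎

### Proof of Proposition 1

Let $1\le j\le H-1$ and $p=(1-j\varepsilon,\varepsilon,\dots,\varepsilon)$, padded with zeros if necessary. For integers $r,i\ge0$,
$$\lim_{\varepsilon\downarrow0}\frac{m_p(r,i+1,1,\dots,1)}{\varepsilon^{j}(1-\sigma)_i}=\sum_\ell V_{r+i+j,\ell+j}S_\sigma(r,\ell)=\frac{\rho_j\{x^r(1-x)^i\}}{(\gamma_j)_i}.$$
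The first equality follows from (4). By Lemma 1, it is enough to check the second for (3). Faà di Bruno's formula gives
$$\sum_\ell a(a+\sigma)\cdots\{a+(\ell-1)\sigma\}S_\sigma(r,\ell)=(a)_r.$$
With $a=\alpha+j\sigma$, the middle term becomes $V_{j,j}(\alpha+j\sigma)_r/(\alpha+j)_{r+i}$. By (6), so does the last.

Admissibility thus implies $\rho_j\{x^r(1-x)^i\}\ge0$ for all $r$ and $i$. By Hausdorff's moment theorem, $\rho_j$ is a nonnegative measure on $[0,1]$. The second assertion follows from (4) and (5). ∎

### Proof of Theorem 1

In this proof $\pi$ denotes the usual constant.

*Step 1: reduction.* For $\sigma\ne0$ we may rescale the variables and replace $\Lambda_p$ by $\Lambda=(\sum_h\lambda_h^\sigma)^{1/\sigma}$. Suppose that the function with $j=1$ is the Laplace transform of $K\ge0$. Then for general $j$,
$$G(\lambda)=\int(\lambda_1\cdots\lambda_{j-1})^{\sigma-1}\exp\{-u\Lambda(\lambda_0,\dots,\lambda_{j-1})-v\lambda_j\}\,K(\mathrm du,\mathrm dv),$$
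which is completely monotone by induction and homogeneity of $\Lambda$. The values $\sigma=-1$ and $\sigma=0$ follow by taking limits in (7). For sufficiency we may therefore assume that $j=1$ and $\sigma\in(-1,0)\cup(0,1/2]$.

*Step 2: the contour.* On $\mathbb C\setminus(-\infty,0]$ let $L(z)=(1+z^\sigma)^{1/\sigma}$, with principal powers, so that $\Lambda=\lambda_1L(\lambda_0/\lambda_1)$. Put $b_0=1$ if $\sigma>0$ and $b_0=0$ if $\sigma<0$. Uniformly in $\arg z$,
$$L(z)-z\sim z^{1-\sigma}/\sigma\ \text{ as }|z|\to\infty\quad(\sigma>0),\qquad |L(z)|\le C\min(1,|z|)\quad(\sigma<0). \tag{13}$$

If $\theta=\arg z\in(0,\pi]$, then $\arg(1+z^\sigma)$ lies strictly between $0$ and $\sigma\theta$, so $0<\arg L(z)<\theta$. Thus $L$ maps the upper half-plane into itself and is continuous up to the real line. Its imaginary part is positive on the negative half-line and zero on the positive one. Nevanlinna's representation and Stieltjes inversion (Schilling et al., 2012, Chapter 6) give a continuous function $w>0$ such that
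$$\frac{\operatorname{Im}L(z)}{\operatorname{Im}z}=b_0+\int_0^\infty\frac{w(t)\,\mathrm dt}{|z+t|^2},\qquad L'(z)=b_0+\int_0^\infty\frac{w(t)\,\mathrm dt}{(z+t)^2}. \tag{14}$$

Fix $b>b_0$ and put $\omega(z)=L(z)-bz$. Let $z_0$ maximize the strictly concave function $\omega$ on $[0,\infty)$, and let $a_0=\omega(z_0)\ge0$. We describe the set where $\omega$ is real by the method of Biane (1997).

At $z=u+\mathrm iv$, the first expression in (14) decreases strictly to $b_0$ as $v$ increases. Its limit as $v\downarrow0$ is infinite for $u<0$ and equals $L'(u+)$ for $u\ge0$. This limit exceeds $b$ exactly when $u<z_0$. By the implicit function theorem,
$$\mathcal C=\{z:\operatorname{Im}z>0,\ \operatorname{Im}\omega(z)=0\}$$
is the graph of a positive analytic function $v(u)$ on $(-\infty,z_0)$. Above $\mathcal C\cup[z_0,\infty)$ one has $\operatorname{Im}\omega<0$. This holds in particular at $z_0+\mathrm i\varepsilon$ for each $\varepsilon>0$, so $v(u)\to0$ as $u\uparrow z_0$. By (13), $v(u)=o(|u|)$ and $\omega\to+\infty$ along $\mathcal C$ as $u\to-\infty$.

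On $\mathcal C$, the strict triangle inequality in (14) gives $|L'-b_0|<b-b_0$, so $\omega'\ne0$. We can therefore parametrize $\mathcal C$ as $z(a)$, $a>a_0$, with $\omega\{z(a)\}=a$.

For $z\in\mathcal C$ write $\theta=\arg z$, $\varphi=\arg L(z)$ and $\psi=\theta-\varphi$. From $\operatorname{Im}L=b\operatorname{Im}z$ and $zL'/L=z^\sigma/(1+z^\sigma)$ we obtain
$$W:=\frac{z(b-L')}{L}=\mathrm e^{\mathrm i\psi}\frac{\sin\varphi}{\sin\theta}-\mathrm e^{\mathrm i\sigma\psi}\frac{\sin\sigma\varphi}{\sin\sigma\theta},\qquad z'(a)=\frac1{L'-b}=-\frac z{LW}. \tag{15}$$

*Step 3: inversion in $\lambda_0$.* Let $A(z)=1$ if $\sigma>0$ and $A(z)=L(z)/z$ if $\sigma<0$. Choose $\vartheta\in(\pi/2,\pi)$, with $(1-\sigma)\vartheta<\pi/2$ if $\sigma>0$. Put $\zeta=\lambda_0/\lambda_1$, take $0<\varepsilon<\zeta$, and define
$$k_b(\lambda_1)=\frac1{2\pi\mathrm i}\int A(z)\,\mathrm e^{-\lambda_1\{L(z)-bz\}}\,\mathrm dz,$$
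where the contour consists of the rays $\arg(z-\varepsilon)=\pm\vartheta$, oriented upwards.

By (13), $A(z)\exp[-\lambda_1\{L(z)-b_0z\}]$ is $O(1/|z|)$ on the contour and to its right. We may thus integrate over $b$ under the integral sign and close the contour to the right. The only pole is at $\zeta$, and it gives
$$\int_{b_0}^\infty\mathrm e^{-\lambda_0b}k_b(\lambda_1)\,\mathrm db=\lambda_1^{-1}A(\zeta)\,\mathrm e^{-\Lambda}. \tag{16}$$

Now deform the rays into $\mathcal C$ and its mirror image, joined by a small arc to the right of $z_0$. At infinity the integrand is exponentially small between the two contours, by (13). It is bounded near $z_0$, so the contribution of the arc vanishes as the arc shrinks. Hence
$$k_b(\lambda_1)=\frac1\pi\int_{a_0}^\infty\mathrm e^{-\lambda_1a}\operatorname{Im}\big[A\{z(a)\}z'(a)\big]\,\mathrm da. \tag{17}$$

*Step 4: negative $\sigma$.* Here $Az'=-1/W$, and
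$$\operatorname{Im}W=\frac{\sin\psi\sin\varphi}{\sin\theta}+\frac{\sin|\sigma|\psi\,\sin|\sigma|\varphi}{\sin|\sigma|\theta}>0.$$
The integrand of (17) is therefore positive. By (16), $\Lambda\mathrm e^{-\Lambda}/(\lambda_0\lambda_1)$ is completely monotone. So is
$$-\partial_0G=\frac1{\lambda_0^{|\sigma|}+\lambda_1^{|\sigma|}}\cdot\frac{\Lambda\mathrm e^{-\Lambda}}{\lambda_0\lambda_1},$$
since the first factor is a mixture of products of stable Laplace transforms. The claim follows from
$$G(\lambda_0,\lambda_1)=\lambda_1^{\sigma-1}\mathrm e^{-\lambda_1}+\int_0^\infty(-\partial_0G)(\lambda_0+t,\lambda_1)\,\mathrm dt.$$

*Step 5: a phase estimate for $0<\sigma\le1/2$.* We show that
$$g(a)=\operatorname{Im}\{\mathrm e^{-\mathrm i\pi\sigma}z'(a)\}$$
is nonincreasing. Put $\kappa=1-2\sigma\in[0,1)$, $\xi=(\psi-\varphi)/2$ and $\tau=\theta/2$, so that $|\xi|<\tau<\pi/2$. Introduce the even functions $f_c(t)=\cos\kappa t/\cos t$ and $f_s(t)=\sin\kappa t/\sin t$. From (15),
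$$2W=\mathrm i\Big(\frac{\mathrm e^{2\mathrm i\xi}-\cos\theta}{\sin\theta}-\frac{\mathrm e^{2\mathrm i\sigma\xi}-\cos\sigma\theta}{\sin\sigma\theta}\Big)=\frac{\mathrm i\,\mathrm e^{\mathrm i\xi}}{\sin\sigma\theta}\Big[\cos\xi\,\{f_c(\tau)-f_c(\xi)\}-\mathrm i\sin\xi\,\{f_s(\tau)-f_s(\xi)\}\Big].$$
On $(0,\pi/2)$,
$$f_c'(t)=\frac{1-\kappa^2}{\cos^2t}\int_0^t\cos\kappa u\cos u\,\mathrm du>0,\qquad f_s'(t)=\frac{1-\kappa^2}{\sin^2t}\int_0^t\sin\kappa u\sin u\,\mathrm du\ge0.$$
Consequently $W=\mathrm i|W|\mathrm e^{\mathrm i(\xi-\eta)}$, where
$$\eta=\arctan\Big\{\tan\xi\;\frac{f_s(\tau)-f_s(\xi)}{f_c(\tau)-f_c(\xi)}\Big\}$$
is odd in $\xi$.

The integral in $f_c'$ is at least $t/2$, and that in $f_s'$ is at most $\kappa t^3/3$. If $\xi\ge0$, Cauchy's mean value theorem gives $t\in(\xi,\tau)$ such that
$$0\le\eta\le\tan t\,\frac{f_s'(t)}{f_c'(t)}\le\frac{2\kappa}3t^2\cot t\le\frac{2\kappa}3\Big(t-\frac{t^3}3\Big)\le\frac{4\kappa}9.$$
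Since $4/3<\pi/2$, both $3\eta$ and $\kappa\xi$ then lie in $[0,\kappa\pi/2]$. By oddness, for either sign of $\xi$,
$$|3\eta-\kappa\xi|\le\kappa\pi/2=\pi/2-\pi\sigma. \tag{18}$$

Finally, $L''=-(1-\sigma)z^{\sigma-2}L^{1-2\sigma}$, so
$$z''=-L''\,(z')^3=-(1-\sigma)z^{1+\sigma}L^{-2-2\sigma}W^{-3}=-\mathrm i\,|z''|\,\mathrm e^{\mathrm i(3\eta-\kappa\xi)}.$$
It follows from (18) that $g'=-|z''|\cos(3\eta-\kappa\xi-\pi\sigma)\le0$.

*Step 6: conclusion for $0<\sigma\le1/2$.* Since $\arg L'=-(1-\sigma)\psi\in(-\pi,0)$, we have $\operatorname{Im}z'>0$. Here $z_0>0$ and $\omega''(z_0)<0$, so $z'(a)=O\{(a-a_0)^{-1/2}\}$ near $a_0$. Also $z'(a)\to1/(1-b)$ as $a\to\infty$. Define
$$I(a)=\int_{a_0}^a(a-t)^{-\sigma}\operatorname{Im}z'(t)\,\mathrm dt\ge0\quad(a>a_0),\qquad I(a)=0\quad(a\le a_0).$$
We claim that $I$ is nondecreasing. For $a_0<a_1<a_2$, the function
$$F(z)=\{a_2-\omega(z)\}^{-\sigma}-\{a_1-\omega(z)\}^{-\sigma}$$
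is holomorphic above $\mathcal C\cup[z_0,\infty)$, where both bases lie in the upper half-plane. It is continuous up to the boundary, except for integrable singularities at $z(a_1)$ and $z(a_2)$. At infinity it is $O(|z|^{-1-\sigma})$. By Cauchy's theorem,
$$\int_{\mathcal C}F\,\mathrm dz=\int_{z_0}^\infty F\,\mathrm dz,$$
and the right side is real.

For $t>a_i$, the boundary value of $(a_i-t)^{-\sigma}$ is $\mathrm e^{-\mathrm i\pi\sigma}(t-a_i)^{-\sigma}$. Take imaginary parts and shift the variable in the two resulting integrals of $g$. The shift leaves no boundary term, because $g$ is bounded at infinity and $\sigma>0$. We get
$$I(a_2)-I(a_1)=\int_0^\infty u^{-\sigma}\{g(a_1+u)-g(a_2+u)\}\,\mathrm du\ge0,$$
by Step 5.

By (17) and Tonelli's theorem, $I$ has Laplace transform $\pi\Gamma(1-\sigma)\lambda_1^{\sigma-1}k_b(\lambda_1)$. Therefore
$$\lambda_1^\sigma k_b(\lambda_1)=\frac1{\pi\Gamma(1-\sigma)}\int_{[a_0,\infty)}\mathrm e^{-\lambda_1a}\,\mathrm dI(a)$$
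is completely monotone. By (16), so is $G=\int_1^\infty\mathrm e^{-\lambda_0b}\lambda_1^\sigma k_b(\lambda_1)\,\mathrm db$.

*Step 7: necessity.* Let $j\ge1$ and suppose that $G$ is completely monotone. If $\sigma>1/2$, consider the completely monotone function
$$-\partial_0G=(\lambda_0\cdots\lambda_j)^{\sigma-1}\Lambda^{1-\sigma}\mathrm e^{-\Lambda}.$$
Replacing $\lambda$ by $\varepsilon\lambda$, multiplying by $\varepsilon^{\gamma_j}$ and letting $\varepsilon\to0$ removes the exponential. Regard the result as a function of $(\lambda_0,\lambda_1)$, drop the factor $(\lambda_2\cdots\lambda_j)^{\sigma-1}$, and let the other variables tend to zero. Then $(\lambda_0^{-\sigma}+\lambda_1^{-\sigma})^{(1-\sigma)/\sigma}$ is completely monotone. But its mixed second derivative is negative, since $0<(1-\sigma)/\sigma<1$.

For any $\sigma$, and $\alpha+j\sigma>0$,
$$\int_0^\infty t^{\alpha+j-1}G(t\lambda)\,\mathrm dt=\Gamma(\alpha+j\sigma)(\lambda_1\cdots\lambda_j)^{\sigma-1}\Lambda_p(\lambda)^{-\alpha-j\sigma}. \tag{19}$$
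If $\sigma<-1$, choose $\alpha+j\sigma=|\sigma|/2$. Complete monotonicity of (19) would then extend $(\sum_hp_h\lambda_h^\sigma)^{1/2}$ to the tube, contrary to Lemma 3. ∎

### Proof of Corollary 1

Write $F=\Phi(\sum_h\lambda_h^\sigma)$ and $\Psi_j(t)=(-\sigma)^j\Phi^{(j)}(t^\sigma)$. For $0\le j\le H-1$, put $\lambda_0=(\sum_{h>j}\lambda_h^\sigma)^{1/\sigma}$. Then
$$(-1)^j\partial_1\cdots\partial_jF=(\lambda_1\cdots\lambda_j)^{\sigma-1}\Psi_j\{\Lambda(\lambda_0,\dots,\lambda_j)\}.$$
If $F$ is completely monotone, the last factor is completely monotone in $\lambda_H$. Letting $\sum_{h<H}\lambda_h^\sigma\to0$ shows that $\Psi_j$ is too.

Conversely, if $\Psi_j$ is a mixture of exponentials, Theorem 1 makes the right side completely monotone in $(\lambda_0,\dots,\lambda_j)$. This gives the required sign for every derivative of $F$ that involves exactly $j\le H-1$ of the variables. When $j=H-1$ we have $\lambda_0=\lambda_H$, which covers the derivatives involving all of them. ∎

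### Proof of Theorem 2

We first establish an identity valid for all $\sigma<1$. Fix $j\ge1$, a positive probability vector $p=(p_0,\dots,p_j)$ and a multi-index $s=(s_0,\dots,s_j)$. By homogeneity of $\Lambda_p$, there are real numbers $d_i$ such that
$$\{(-\partial)^sG\}(t\mathbf 1)=\mathrm e^{-t}\sum_{i=0}^{|s|}d_it^{-\gamma_j-i}=\frac1{\Gamma(\gamma_j)}\int_1^\infty\mathrm e^{-ty}(y-1)^{\gamma_j-1}y^{|s|}Q_s(1/y)\,\mathrm dy, \tag{20}$$
where $Q_s(x)=\sum_id_ix^{|s|-i}(1-x)^i/(\gamma_j)_i$. We claim that every Gibbs array satisfies
$$m_p(s_0,s_1+1,\dots,s_j+1)=p_1\cdots p_j\;\rho_j(Q_s). \tag{21}$$

By Lemma 1 it suffices to consider (3) with $\alpha$ large. Differentiation and (19) give
$$(-1)^j\partial_1\cdots\partial_j\Lambda_p^{-\alpha}=\frac{(\alpha)_jV_{j,j}\,p_1\cdots p_j}{\Gamma(\alpha+j\sigma)}\int_0^\infty t^{\alpha+j-1}G(t\lambda)\,\mathrm dt.$$
Apply $(-\partial)^s$ at $\mathbf 1$, insert (20), integrate over $t$, and put $x=1/y$. By (10), the left side of (21) equals
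$$p_1\cdots p_j\,V_{j,j}\,\frac{\Gamma(\alpha+j)}{\Gamma(\alpha+j\sigma)\Gamma(\gamma_j)}\int_0^1x^{\alpha+j\sigma-1}(1-x)^{\gamma_j-1}Q_s(x)\,\mathrm dx.$$
By (6), this is the right side.

Let $-1\le\sigma\le1/2$ and suppose that $V$ has $H-1$ sticks. By Theorem 1, (20) is completely monotone in $t$. Uniqueness of Laplace transforms gives $Q_s\ge0$ on $[0,1]$.

Take a positive baseline of length $H$ and counts $n\ne0$. Pool the categories with zero count into a category labelled $0$, which does not change (4). If there are none, label any one category $0$. The remaining $j$ categories have positive counts, and $1\le j\le H-1$. Hence $m_p(n)\ge0$ by (21). Continuity covers baselines with zero entries, so $V$ is $H$-admissible. The converse is Proposition 1.

Now let $\sigma>1/2$ and suppose that all arrays with $H-1$ sticks are $H$-admissible. Apply (21) to $V^x$ with $j=H-1$. By Lemma 2, $Q_s(x)\ge0$ for all $s$, $p$ and $x\in(0,1]$, so (20) is always nonnegative. The points $(tp_h^{1/\sigma})_h$ fill the open orthant. After the rescaling of Step 1, this says that $G$ is completely monotone, contrary to Theorem 1.

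Finally, let $\sigma<-1$ and take (3) with a noninteger $\alpha/|\sigma|>H-1$. This array has $H-1$ sticks by (6). It is not admissible, by (11) and Lemma 3. ∎

### Proof of Theorem 3

For $k\le k^*$ the array $V^{[k]}$ is nonnegative. By (5) and (6), its $\rho_j$ has a density for $j<k$, is a positive multiple of $\delta_0$ for $j=k$, and vanishes for $j>k$. Each $V^x$ is $H$-admissible by Lemma 2 and Theorem 2. Each entry $V^x_{n,k}$ is bounded in $x$, being a fixed linear combination of moments of a probability measure on $[0,1]$. Hence (9) is well defined and admissible.

Conversely, let $V$ be $H$-admissible and put $w_j=\rho_j(\{0\})$. By Proposition 1 and (12),
$$\rho_j=w_j\delta_0+\mathcal U_j\rho_{j+1},\qquad j\le H-2.$$
Iteration gives
$$\rho_1=\sum_{k=1}^{H-1}w_k\,\mathcal U_1\cdots\mathcal U_{k-1}\delta_0+\int_{(0,1]}\mathcal U_1\cdots\mathcal U_{H-2}\delta_x\;\rho_{H-1}(\mathrm dx). \tag{22}$$
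If $\sigma\ge0$ and $k\ge2$, the measure $\mathcal U_{k-1}\delta_0$ has a density of order $x^{-1-\sigma}$ at zero. As $\rho_{k-1}$ is finite, $w_k=0$.

For $k\le k^*$, formula (22) applied to $V^{[k]}$ shows that $\mathcal U_1\cdots\mathcal U_{k-1}\delta_0$ is a multiple of the measure $\rho_1$ of that array. Lemma 2 identifies the integrand in the same way. Since $\rho_1$ has mass one and determines $V$ linearly, normalizing the terms of (22) yields (9).

In any representation (9), $\rho_k(\{0\})$ is a fixed positive multiple of $c_k$. Likewise, the restriction of $\rho_{H-1}$ to $(0,1]$ is $\mu$ multiplied by a fixed positive function. This proves uniqueness.

If $V^x$ were $(H+1)$-admissible, (12) would make $\delta_x$ a multiple of $\rho_HT_{H-1}$, with $\rho_H\ge0$. The latter measure has no atom in $(0,1)$. ∎

### Proof of Theorem 4

In case 1, and whenever $\sigma<0$ and $\alpha/|\sigma|$ is a positive integer, the array is nonnegative. If $-1\le\sigma<0$ and $\alpha/|\sigma|>H-1$, it has $H-1$ sticks by (6), and Theorem 2 applies.

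Conversely, suppose that $m_p\ge0$. By (4),
$$\operatorname{var}(\pi_1)=p_1(1-p_1)\frac{1-\sigma}{\alpha+1},\qquad E(\pi_1\pi_2)=p_1p_2\frac{\alpha+\sigma}{\alpha+1}.$$
Thus $\alpha>-1$ and $\alpha\ge-\sigma$, which settles $\sigma\ge0$.

For $\sigma<0$ put $\beta=\alpha/|\sigma|\ge1$. By (11), $(\sum_hp_h\lambda_h^\sigma)^\beta$ is completely monotone. Differentiating once in each of $j$ variables gives
$$\beta(\beta-1)\cdots(\beta-j+1)\ge0,\qquad j\le H.$$
A noninteger $\beta<H-1$ violates this at $j=\lfloor\beta\rfloor+2$. When $\sigma<-1$, Lemma 3 excludes every noninteger $\beta$. ∎

### Proof of Proposition 2

Let $U$ be the product of the vector of Theorem 4 with parameters $(-1,\beta)$ and an independent $\mathrm{Ga}(\beta,1)$ variable. By (11),
$$E\{\mathrm e^{-(\lambda-\mathbf 1)\cdot U}\}=\Big(\sum_hp_h/\lambda_h\Big)^\beta.$$
Taking $\lambda_h=1$ on $A$ and $\lambda_h\to\infty$ off $A$ shows that the support of $U$ has the law in step 1.

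Next let $\lambda_h\to\infty$ off a set $B$ of size $j\ge1$, and differentiate once in each remaining variable. We obtain
$$E\Big\{1_{\{\operatorname{supp}U=B\}}\prod_{h\in B}U_h\mathrm e^{-(\lambda_h-1)U_h}\Big\}=\beta(\beta-1)\cdots(\beta-j+1)\prod_{h\in B}\frac{p_h}{\lambda_h^2}\,\Big(\sum_{h\in B}\frac{p_h}{\lambda_h}\Big)^{\beta-j}>0.$$
As a function of $\lambda$, this is proportional to
$$\int\Big\|\sum_{h\in B}p_h^{1/2}x_h\Big\|^{2(\beta-j)}\prod_{h\in B}\mathrm e^{-\lambda_h\|x_h\|^2}\,\mathrm dx.$$
Indeed, under the normalized Gaussian weight the sum is isotropic Gaussian in $\mathbb R^4$, with variance proportional to $\sum_{h\in B}p_h/\lambda_h$. The moment is finite because $\beta-j>-1$. Uniqueness of Laplace transforms, followed by division by $\prod_{h\in B}U_h$, gives step 2.

Finally, the vector $J$ of step 3 satisfies
$$E(\mathrm e^{-\lambda\cdot J})=\Big\{\sum_hp_h(1+\lambda_h)^\sigma\Big\}^\beta.$$
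By (11), this is the Laplace transform of $\pi$ multiplied by an independent $\mathrm{Ga}(\alpha,1)$ variable. ∎

### Proof of Theorem 5

By Hölder's inequality, with equality at $\lambda_h=(p_h/\pi_h)^q$,
$$\inf_\lambda\frac{\lambda\cdot\pi}{\Lambda_p(\lambda)}=\exp\{-D_q(p\,\|\,\pi)\}. \tag{23}$$
At $\sigma=0$ this is the inequality of arithmetic and geometric means. If $\pi_h=0$, one lets $\lambda_h\to\infty$.

Take $p=(p_0,\dots,p_j)$ and, by Theorem 1, write $G$ as the Laplace transform of $K\ge0$. For fixed $\lambda$, the function $t\mapsto G(t\lambda)$ is proportional to $t^{-\gamma_j}\mathrm e^{-t\Lambda_p(\lambda)}$. Hence $\lambda\cdot u\ge\Lambda_p(\lambda)$ for $K$-almost every $u$. By continuity, this holds simultaneously for all $\lambda$.

Let $K_x$ be the conditional law of $u/|u|$ given $|u|=1/x$, where $|u|=\sum_hu_h$. For almost every $x\in(0,1)$, its moments are $Q_s(x)$ by (20), and it is carried by $\{D_q\le-\log x\}$ by (23). The moments are continuous in $x$, and the conditions $\lambda\cdot\pi\ge x\Lambda_p(\lambda)$ are closed in $(x,\pi)$. Weak limits therefore extend both properties to every $x\in[0,1]$. Identity (21) becomes
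$$\pi_1\cdots\pi_j\;\mathrm{pr}(\mathrm d\pi)=p_1\cdots p_j\int K_y(\mathrm d\pi)\,\rho_j(\mathrm dy).$$
For $V^x$ and $j\le H-1$, the measure $\rho_j$ is carried by $[x,1]$. So $D_q\le-\log x$ almost surely on the event $\{\pi_1\cdots\pi_j>0\}$.

With $j=H-1$, this covers the interior of the simplex. On the event that exactly the coordinates in a given nonempty set vanish, pool these into category $0$. By (4), the pooled vector has the law associated with the pooled baseline. Pooling does not change $D_q$ on that event, so the first assertion follows.

For the Pitman–Yor array, $\rho_1$ is the law of $R_1$. Conditioning on $R_{H-1}$ gives $V=\int V^x\mu(\mathrm dx)$, with $\mu$ the law of $R_{H-1}$. The law of $\pi$ is the corresponding mixture, and therefore
$$\mathrm{pr}\{D_q(p\,\|\,\pi)>t\}\le\mathrm{pr}(-\log R_{H-1}>t).\qquad∎$$

## References

Alamichel, L., D. Bystrova, J. Arbel, and G. Kon Kam King (2024). Bayesian mixture models (in)consistency for the number of clusters. *Scand. J. Statist. 51*. arXiv:2210.14201.

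Alzer, H. (2018). Complete monotonicity of a function related to the binomial probability. *J. Math. Anal. Appl. 459*, 10–15.

Bassetti, F., R. Casarin, and L. Rossini (2020). Hierarchical species sampling models. *Bayesian Anal. 15*, 809–38.

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J. 46*, 705–18.

Cambanis, S., R. Keener, and G. Simons (1983). On α-symmetric multivariate distributions. *J. Mult. Anal. 13*, 213–33.

Carlton, M. A. (2002). A family of densities derived from the three-parameter Dirichlet process. *J. Appl. Prob. 39*, 764–74.

Dolera, E. and S. Favaro (2026). On the mean and variance of the Pitman–Yor process: Cifarelli–Regazzini-type identities and inversion formulas. *arXiv:2608.10215*.

Gindikin, S. G. (1975). Invariant generalized functions in homogeneous domains. *Funct. Anal. Appl. 9*, 50–2.

Gnedin, A. and J. Pitman (2005). Exchangeable Gibbs partitions and Stirling triangles. *Zap. Nauchn. Sem. POMI 325*, 83–102.

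Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. *Ann. Prob. 3*, 697–707.

Kingman, J. F. C. (1963). Random walks with spherical symmetry. *Acta Math. 109*, 11–53.

Lijoi, A., I. Prünster, and T. Rigon (2019). The Pitman–Yor multinomial process for mixture modeling. *Carlo Alberto Notebooks 599*.

Lijoi, A., I. Prünster, and T. Rigon (2024). Finite-dimensional discrete random structures and Bayesian clustering. *J. Am. Statist. Assoc. 119*, 929–41.

Miller, J. W. (2023). Consistency of mixture models with a prior on the number of components. *Dependence Modeling 11*.

Ouimet, F. (2018). Complete monotonicity of multinomial probabilities and its application to Bernstein estimators on the simplex. *J. Math. Anal. Appl. 466*, 1609–17.

Pitman, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. *arXiv:1804.07896*.

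Pitman, J. and M. Yor (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Prob. 25*, 855–900.

Schilling, R. L., R. Song, and Z. Vondraček (2012). *Bernstein Functions: Theory and Applications* (Second ed.). Berlin: De Gruyter.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. Math. 39*, 811–41.

Scott, A. D. and A. D. Sokal (2014). Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Math. 213*, 323–92.

Tsilevich, N. V. (1997). Distribution of the mean value for certain random measures. *Zap. Nauchn. Sem. POMI 240*, 268–79.
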